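\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Exact Convergence Rates of Normalized Stochastic Gradient Descent
Ascent with Momentum beyond Lipschitz Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Analyses of stochastic descent ascent under generalized smoothness follow the
iterates only while the inner variable stays near its maximizer. We ask how
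much the remaining runs really cost. For the NSGDA-M algorithm of Gao and Liu
on nonconvex--strongly concave problems, the known rate in expectation is
$\mathcal O(T^{-1/7})$, under bounded variance and bounded primal gradients.
We prove that its worst-case rate with the best tuning is
$\Theta((T\log^2T)^{-1/5})$. The usual rate $T^{-1/4}$ is recovered under a
$p$th moment bound on the dual noise exactly when $p\ge5/2$. Without bounded
gradients the rate is $\Theta(1/\log T)$ for every finite $p$, and dual tails
of type $\exp(-u^\theta)$ give $T^{-1/4}$ exactly when $\theta\ge1/2$. A
compact inner domain, or a clipped ascent step, gives $\mathcal O(T^{-1/4})$
under bounded variance alone. Finally, under bounded variance and for
$e^{-1/\epsilon}\le\delta\le1/5$, NSGDA-M reaches accuracy $\epsilon$ with
probability $1-\delta$ using
$\mathcal O(\epsilon^{-4}+\epsilon^{-4}\delta^{-1}\log^{-2}(1/(\epsilon\delta)))$
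samples. No zero-respecting method with a constant ascent stepsize and a
constant batch size does better.

\medskip
\noindent{\bf Key words.} Minimax optimization; generalized smoothness;
normalized momentum; stopping times; lower bounds.

\section{Introduction}

This paper concerns the stochastic minimax problem
\begin{equation}\label{problem}
\min_{x\in\R^{n_x}}\Phi(x),\qquad \Phi(x):=\max_{y\in\cY}\cL(x,y),
\end{equation}
in which $\cY\subseteq\R^{n_y}$ is closed and convex, $\cL$ is strongly concave
in $y$ and possibly nonconvex in $x$, and only unbiased estimates of
$\nabla\cL$ are available. We write $y^*(x)$ for the inner maximizer and judge
a run $x^0,x^1,\dots$ by
\[
S_T:=\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(x^t)\|.
\]

For Lipschitz gradients, the dependence on the accuracy is understood.
Stochastic gradient descent ascent (SGDA) needs $\mathcal O(\epsilon^{-4})$
samples under bounded variance \cite{lin}, which corresponds to the rate
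$T^{-1/4}$, and this order cannot be improved \cite{arjevani,li21,zhang26}.
Also under Lipschitz smoothness, Laguel et al.~\cite{laguel} prove
high-probability bounds for light-tailed noise, Zhu et al.~\cite{zhu} study
heavy-tailed noise, and Ha~\cite{ha} shows that SGDA is suboptimal for
nonconvex--P{\L} games.

Less is known under the $(L_0,L_1)$-smoothness condition of Zhang et
al.~\cite{zhang20}, which allows gradients to grow exponentially with
distance. Here one stops the process when it leaves a region of controlled
curvature, as Li et al.~\cite{li23} do for minimization. Xian et
al.~\cite{xian} apply this approach to \eqref{problem}. Their complexity for
failure probability $\delta$, as made explicit in \cite{gao}, is
$\mathcal O(\delta^{-4}\epsilon^{-4})$. Gao and Liu~\cite{gao} introduce
NSGDA-M, which combines a normalized momentum step in $x$ with a plain ascent
step in $y$. Given a warm start, bounded primal noise and sub-Gaussian dual
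noise, they obtain the complexity
$\mathcal O(\epsilon^{-4}\log(1/(\epsilon\delta)))$. Under bounded variance
they assume $\|\nabla\Phi(x^t)\|\le G_\Phi$, charge $G_\Phi$ to each run in
which $\|y^t-y^*(x^t)\|$ exceeds a fixed radius, and arrive at
$\E S_T=\mathcal O(T^{-1/7})$. This leaves a natural question:
\emph{is the loss from the runs that leave the region real, and if so, how
large is it?}

We answer the question with upper and lower bounds that agree up to constant
factors. Table~\ref{table} lists the rates in expectation. The lower bounds
hold for every choice of the two stepsizes and the momentum parameter. We also
determine the complexity in high probability. Under bounded variance it is
\[
\Theta\Big(\frac1{\epsilon^4}+\frac{1}{\epsilon^4\,\delta\log^2(1/(\epsilon\delta))}\Big),
\qquad e^{-1/\epsilon}\le\delta\le\tfrac15 .
\]
For $(L_0,L_1)$-smooth problems this replaces the factor $\delta^{-4}$ of
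\cite{xian} by the exact one, and the lower bound covers mini-batch SGDA as
well. For light dual tails or compact $\cY$, we obtain
$\mathcal O(\epsilon^{-4})$ over the same range of $\delta$, without the
logarithm of \cite{gao}. None of our upper bounds needs a warm start or more
than a bounded variance of the primal noise.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcl}
\toprule
$\cY$ & Dual noise & $G_\Phi$ assumed & Best tuned worst-case $\E S_T$\\
\midrule
$\R^{n_y}$ & bounded variance & yes & $\Theta((T\log^2T)^{-1/5})$\\
$\R^{n_y}$ & $p$th moment, $p\ge2$ & yes &
 $\Theta(T^{-1/4}+(T^{p-1}\log^pT)^{-1/(2p+1)})$\\
$\R^{n_y}$ & $p$th moment, $p\ge2$ & no & $\Theta(1/\log T)$\\
$\R^{n_y}$ & sub-Weibull, $0<\theta\le1$ & no &
 $\Theta(T^{-1/4}+(T\log T)^{-\theta/(1+2\theta)})$\\
compact & bounded variance & no & $\mathcal O(T^{-1/4})$\\
\bottomrule
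\end{tabular}
\caption{Rates of NSGDA-M (Theorems~\ref{thm:exp} and~\ref{thm:explow}).}
\label{table}
\end{table}

The exponent $1/5$ arises as follows. Gradient ascent with stepsize $\eta_y$
recovers from excursions of fixed size, and becomes unstable only at a distance
of order $\log(1/\eta_y)$. One large noise value reaches that distance during
the run with probability of order $T\eta_y^2/\log^2(1/\eta_y)$, and the
diverging inner variable can then steer $x$ uphill. This probability must
therefore be $\mathcal O(\epsilon)$. On the other hand, accuracy $\epsilon$
requires $T\eta_y\ge c\epsilon^{-2}$, whatever the primal update. The two
constraints give $\epsilon^5\ge c/(T\log^2T)$.

Several ingredients come from earlier work. The descent inequality for
normalized momentum is due to Cutkosky and Mehta~\cite{cutkosky}, and
H\"ubler et al.~\cite{huebler} use the bounded effect of a normalized step to
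obtain high-probability bounds for mini-batch methods. Our drift arguments are
of classical type \cite{hajek,km}. Divergence by repeated overshooting appears
in \cite{zhang20}, and Hutzenthaler et al.~\cite{hjk} show that rare
overshoots destroy the moments of Euler schemes with superlinear drift. Sadiev
et al.~\cite{sadiev} use rare large noise to show that unclipped SGD depends
polynomially on $1/\delta$. Our chain instance adapts the zero-chain technique
of \cite{carmon,arjevani} and its minimax versions \cite{li21,zhang21}.

Section~\ref{sec2} recalls the algorithm and states the assumptions.
Section~\ref{sec3} proves the upper bounds, first in high probability and then
in expectation. Section~\ref{sec4} proves the lower bounds in the same order.

\medskip\noindent\textbf{Notation.}
Norms are Euclidean, $u_+:=\max\{u,0\}$, and $v/\|v\|:=0$ for $v=0$. The
letters $c,C$ denote positive constants that may change between occurrences.
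They depend only on the parameters in the assumptions, and never on
$T,\epsilon,\delta$, the tuning or the dimensions. We do not optimize the
dependence on those parameters.

\section{Preliminaries and Algorithm}\label{sec2}

Algorithm~\ref{alg} is the method of \cite{gao}. Its three parameters are
fixed during a run. They may depend on $T$ and on all the constants below.

\begin{algorithm}[ht]
\caption{NSGDA-M \cite{gao}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$; $\eta_x,\eta_y>0$; $\beta\in[0,1)$; $x^0$;
$y^0\in\cY$. Put $m^0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE With a fresh independent sample $\xi^t$, get
$G_x^t=G_x(x^t,y^t,\xi^t)$ and $G_y^t=G_y(x^t,y^t,\xi^t)$.
\STATE $m^{t+1}=\beta m^t+(1-\beta)G_x^t$ \ and \
$x^{t+1}=x^t-\eta_x\,m^{t+1}/\|m^{t+1}\|$.
\STATE $y^{t+1}=\proj_{\cY}(y^t+\eta_yG_y^t)$.
\ENDFOR
\STATE \textbf{Output:} a uniformly random one of $x^0,\dots,x^{T-1}$.
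\end{algorithmic}
\end{algorithm}

Let $\cF_t$ be generated by $\xi^0,\dots,\xi^{t-1}$, and write
$\E_t:=\E[\,\cdot\mid\cF_t]$, $\Phi^*:=\inf\Phi$,
$\Delta_x^t:=G_x^t-\nabla_x\cL(x^t,y^t)$ and
$\Delta_y^t:=G_y^t-\nabla_y\cL(x^t,y^t)$. A \emph{weight} is a continuous
nondecreasing function $\omega:[0,\infty)\to[1,\infty)$ with
$\omega(u+v)\le\omega(u)\omega(v)$. Given a weight, we put
$N(u):=u^2\omega(u)$.

\begin{ass}\label{A1}
$\Phi(x^0)-\Phi^*\le\Delta_\Phi$ and $\|y^0-y^*(x^0)\|\le D_0$.
\end{ass}
\begin{ass}\label{A2}
$\cY$ is nonempty, closed and convex, and each $\cL(x,\cdot)$ is
$\mu$-strongly concave.
\end{ass}
\begin{ass}[Generalized smoothness]\label{A3}
$\cL$ is differentiable on $\R^{n_x}\times\R^{n_y}$. For each block
$z\in\{x,y\}$ and all $\mathbf u,\mathbf u'$ with
$\|\mathbf u-\mathbf u'\|\le2/L_1$,
\[
\|\nabla_z\cL(\mathbf u)-\nabla_z\cL(\mathbf u')\|
\le(L_0+L_1\|\nabla_z\cL(\mathbf u)\|)\,\|\mathbf u-\mathbf u'\|.
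\]
\end{ass}
\begin{ass}\label{A4}
$\|\nabla_y\cL(x,y^*(x))\|\le B$ for every $x$.
\end{ass}
\begin{ass}\label{A5}
$\E_t\Delta_x^t=0$, $\E_t\Delta_y^t=0$, $\E_t\|\Delta_x^t\|^2\le\sigma^2$ and
$\E_tN(\|\Delta_y^t\|)\le\sigma^2$ for every $t$.
\end{ass}
\begin{ass}\label{A6}
$\|\nabla\Phi(x^t)\|\le G_\Phi$ almost surely for every $t$.
\end{ass}

Assumptions~\ref{A1}--\ref{A5} are always in force, and Assumption~\ref{A6} is
used only where stated. The constants $B$ and $D_0$ may vanish, and the others
are positive. Assumption~\ref{A3} is the condition of \cite{gao} with equal
constants for the two blocks, which one can arrange by taking maxima. No
smallness is required of $D_0$. We give explicit rates for two families of
weights:
\[
(\mathrm M_p)\quad\omega(u)=(1+u)^{p-2},\ p\ge2;\qquad
(\mathrm W_\theta)\quad\omega(u)=\exp(au^\theta),\ a>0,\ 0<\theta\le1.
\]
Condition $(\mathrm M_p)$ is a $p$th moment bound, and $(\mathrm M_2)$ is
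bounded variance. The sub-Gaussian dual noise of \cite{gao} satisfies
$(\mathrm W_1)$ with a suitable $\sigma$. Finally, set
\begin{gather*}
L_y:=L_0+L_1B,\qquad\kappa:=L_y/\mu,\qquad M:=(1+\kappa)L_1,\qquad\nu:=\mu/2,\\
w(x):=\frac{L_0}{L_1}+\|\nabla\Phi(x)\|,\qquad
H(x):=\Phi(x)-\Phi^*+\frac{L_0}{L_1M}.
\end{gather*}

\section{Convergence Analysis}\label{sec3}

We begin with the lemmas shared by both kinds of guarantee. Recall that
$\nabla\Phi(x)=\nabla_x\cL(x,y^*(x))$ by Danskin's theorem.

\begin{lem}[{\cite[Lemmas 3.1 and 3.2]{gao}}]\label{lem:gao}
If $\|x'-x\|\le1/M$, then
\begin{gather*}
\|y^*(x')-y^*(x)\|\le\kappa\|x'-x\|,\qquad
\|\nabla\Phi(x')-\nabla\Phi(x)\|\le Mw(x)\|x'-x\|,\\
\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac M2w(x)\|x'-x\|^2.
\end{gather*}
\end{lem}

\begin{lem}\label{lem:global}
We have $w\le2MH$. Moreover, for all $x,y$ and $r=\|y-y^*(x)\|$,
\begin{align*}
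\|\nabla_x\cL(x,y)-\nabla\Phi(x)\|&\le w(x)(e^{L_1r}-1),\\
\|\nabla_y\cL(x,y)-\nabla_y\cL(x,y^*(x))\|&\le(L_y/L_1)(e^{L_1r}-1).
\end{align*}
\end{lem}
\begin{proof}
A step of length $1/M$ along $-\nabla\Phi(x)$ in Lemma~\ref{lem:gao} gives
$\Phi^*\le\Phi(x)-\|\nabla\Phi(x)\|/M+w(x)/(2M)$, which rearranges to
$w(x)\le2MH(x)$.

Cut the segment from $y^*(x)$ to $y$ into $k$ pieces of length $r/k\le2/L_1$.
Let $w_j$ be the value of $L_0/L_1+\|\nabla_z\cL\|$ at the $j$th node. Along
the next piece $\nabla_z\cL$ changes by at most $w_jL_1r/k$, so
$w_j\le(1+L_1r/k)^jw_0$. The total change is thus at most
$w_0((1+L_1r/k)^k-1)\le w_0(e^{L_1r}-1)$.
\end{proof}

\begin{lem}\label{lem:smooth}
For a weight $\omega$, let $\Psi(u):=\int_0^u(u-s)\omega(s)\,ds$. Let $\zeta$
be a random vector with $\E\zeta=0$ and $\E N(\|\zeta\|)\le\sigma^2$. Then for
every vector $z$, every $\varrho\ge0$ and $u=(\|z\|-\varrho)_+$,
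\[
\E\,\Psi\big((\|z+\zeta\|-\varrho)_+\big)
\le\Psi(u)+\tfrac12\sigma^2\omega(u)\le\Psi(u+\sigma).
\]
\end{lem}
\begin{proof}
Let $v$ be $z$ minus its projection onto the centered ball of radius
$\varrho$. Then $\|v\|=u$ and $(\|z+\zeta\|-\varrho)_+\le\|v+\zeta\|$. The
function $f:=\Psi(\|\cdot\|)$ is $C^2$. At a point of norm $r>0$ its Hessian
has eigenvalues $\omega(r)$ and $\Psi'(r)/r\le\omega(r)$. Taylor's formula and
$\omega(u+\|\zeta\|)\le\omega(u)\omega(\|\zeta\|)$ give
\[
f(v+\zeta)\le\Psi(u)+\langle\nabla f(v),\zeta\rangle+\tfrac12\omega(u)N(\|\zeta\|).
\]
Taking expectations proves the first inequality. The second holds because
$\Psi'\ge0$ and $\Psi''=\omega$ is nondecreasing.
\end{proof}

All our upper bounds use one family of tunings, indexed by a target accuracy
$\epsilon$:
\begin{equation}\label{tuning}
T^{-1/4}\le\epsilon\le\epsilon_0,\qquad
\eta_y=1-\beta=\eta:=\frac1{T\epsilon^2},\qquad
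\eta_x=c_x\epsilon\eta=\frac{c_x}{T\epsilon}.
\end{equation}
Here $\epsilon_0\le1/2$ is a small constant, and the constant
$c_x\le\min\{1,1/M\}$ is fixed in Lemma~\ref{lem:local}. Neither depends on
$\omega$. Since $\eta\le T^{-1/2}\le\epsilon^2$, decreasing $\epsilon_0$ makes
$T$ large and $\eta$ small. We localize at a radius that grows with the
horizon:
\[
r_t:=\|y^t-y^*(x^t)\|,\qquad R:=\frac{\log T}{8L_1},\qquad
\tau:=\inf\{t\ge0:r_t>R\}.
\]
Note that $e^{L_1R}=T^{1/8}\le\eta^{-1/4}$.

\begin{lem}\label{lem:step}
Under \eqref{tuning}, put $\zeta_t:=\Delta_y^t$ and $K:=\kappa$. There are
$\cF_t$-measurable vectors $z_t$ such that, on $\{t<\tau\}$,
\begin{equation}\label{step}
r_{t+1}\le\|z_t+\eta\zeta_t\|+K\epsilon\eta,\qquad\|z_t\|\le(1-\nu\eta)r_t.
\end{equation}
\end{lem}
\begin{proof}
Write $y^*=y^*(x^t)$ and
$z_t:=y^t-y^*+\eta(\nabla_y\cL(x^t,y^t)-\nabla_y\cL(x^t,y^*))$. We have
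$y^*=\proj_\cY(y^*+\eta\nabla_y\cL(x^t,y^*))$, and projections are
nonexpansive, so $\|y^{t+1}-y^*\|\le\|z_t+\eta\zeta_t\|$. The maximizer moves
by at most $\kappa\eta_x\le K\epsilon\eta$, which gives the first inequality.
Strong concavity, Lemma~\ref{lem:global} and
$e^{L_1r_t}-1\le L_1r_t\eta^{-1/4}$ give
\[
\|z_t\|^2\le(1-2\mu\eta+L_y^2\eta^{3/2})r_t^2\le(1-\mu\eta)r_t^2\le(1-\nu\eta)^2r_t^2
\]
when $\epsilon_0$ is small.
\end{proof}

The next two lemmas use the dual update only through \eqref{step} and the
conditions $\E_t\zeta_t=0$ and $\E_tN(\|\zeta_t\|)\le\sigma^2$ on
$\{t<\tau\}$. Their constants do not depend on $\omega$.

\begin{lem}[Probability of escape]\label{lem:escape}
Under \eqref{tuning},
\begin{equation}\label{escape}
\Pp(\tau<T)\le\frac{T\,N(\sigma)}{N\big(T\epsilon^2\log T/(32L_1)\big)}.
\end{equation}
In addition, $d_t:=(r_t-K\epsilon/\nu)_+$ satisfies
\begin{equation}\label{dt}
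\E_td_{t+1}^2\le(1-\nu\eta)d_t^2+\sigma^2\eta^2\quad\text{on }\{t<\tau\}.
\end{equation}
\end{lem}
\begin{proof}
Take $\alpha\ge0$ and $s\ge(K\epsilon+\alpha)/\nu$, and put
$\varrho:=s/\eta-K\epsilon\ge0$. On $\{t<\tau\}$, \eqref{step} gives
\begin{equation}\label{shift}
\frac{(r_{t+1}-s)_+}{\eta}\le\Big(\Big\|\frac{z_t}\eta+\zeta_t\Big\|-\varrho\Big)_+,
\qquad
\Big\|\frac{z_t}\eta\Big\|-\varrho\le(1-\nu\eta)\frac{r_t-s}{\eta}-\alpha.
\end{equation}
Choose $\alpha=0$ and $s=K\epsilon/\nu$. Lemma~\ref{lem:smooth} with the
constant weight $1$ then yields \eqref{dt}.

Next choose $\alpha=\sigma$ and $s=D_0+2\sigma/\nu$. We take $\epsilon_0$ so
small that $K\epsilon\le\sigma$ and $R\ge2s$. Put $u_t:=(r_t-s)_+/\eta$, so
that $u_0=0$. By \eqref{shift} and Lemma~\ref{lem:smooth}, on $\{t<\tau\}$,
\[
\E_t\Psi(u_{t+1})\le\Psi\big((u_t-\sigma)_++\sigma\big)\le\Psi(u_t)+\Psi(\sigma).
\]
Hence $\E\Psi(u_{\min\{T,\tau\}})\le T\Psi(\sigma)\le TN(\sigma)/2$. On
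$\{\tau<T\}$ we have $u_\tau\ge R/(2\eta)$. Since $\Psi(2u)\ge N(u)/2$,
Markov's inequality gives $\Pp(\tau<T)\le TN(\sigma)/N(R/(4\eta))$, which is
\eqref{escape}.
\end{proof}

The condition $R\ge2s$ in this proof reads
$\log T\ge16L_1(D_0+4\sigma/\mu)$. A poor initial point thus affects how large
$T$ must be, but not the rate.

\begin{lem}[Stationarity before escape]\label{lem:local}
Under \eqref{tuning} with a suitable $c_x$, every run satisfies
$S_T\le Ce^{1/\epsilon}$. Moreover, there is a random variable $Z\ge1$ with
$\E Z\le T$ such that
\[
S_T\le C\epsilon Z^{\epsilon}\quad\text{on }\{\tau\ge T\}.
\]
\end{lem}
\begin{proof}
Write $g_t:=\|\nabla\Phi(x^t)\|$, $w_t:=w(x^t)$, $H_t:=H(x^t)$ and
$\rho_t:=\|m^{t+1}-\nabla\Phi(x^t)\|/w_t$. Applying Lemma~\ref{lem:gao} at
both $x^t$ and $x^{t+1}$ gives
\begin{equation}\label{wratio}
w_{t+1}\le(1+M\eta_x)w_t,\qquad w_t\le(1+M\eta_x)w_{t+1}.
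\end{equation}
Thus $g_t\le w_0e^{MT\eta_x}\le2MH_0e^{1/\epsilon}$ for $t<T$, which is the
first claim.

\emph{Step 1: a pathwise descent bound.} For any vectors $g$ and $m$,
\[
-\langle g,m/\|m\|\rangle\le-\|g\|+2\min\{\|m-g\|,\|g\|\},
\]
because the left side is at most both $-\|m\|+\|m-g\|$ and $\|g\|$. With
Lemma~\ref{lem:gao} and $g_t\le w_t\le2MH_t$, this gives
\[
H_{t+1}+\eta_xg_t\le H_t\big(1+4M\eta_x\min\{\rho_t,1\}+M^2\eta_x^2\big).
\]
So $H_t+\eta_x\sum_{i<t}g_i$ grows in step $t$ by at most the factor in
parentheses, and
\begin{equation}\label{gronwall}
T\eta_xS_T\le H_0\exp\Big(4M\eta_x\sum_{t<T}\min\{\rho_t,1\}+M^2\eta_x^2T\Big).
\end{equation}

\emph{Step 2: a drift inequality for the errors.} Let $b^0:=0$ and
$b^{t+1}:=\beta b^t+\eta\Delta_x^t$, and define
\[
q_t:=\|m^t-b^t-\nabla\Phi(x^t)\|/w_t,\qquad\varphi_t:=e^{L_1r_t}-1.
\]
Then $q_0\le1$. The momentum update and Lemma~\ref{lem:global} give
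$\|m^{t+1}-b^{t+1}-\nabla\Phi(x^t)\|\le w_t(\beta q_t+\eta\varphi_t)$. Using
Lemma~\ref{lem:gao}, \eqref{wratio} and $M\eta_x\le\epsilon\eta\le\eta/2$, we
obtain
\begin{align}
\rho_t&\le q_t+\varphi_t+(L_1/L_0)\|b^{t+1}\|,\label{rho}\\
q_{t+1}&\le(1+M\eta_x)(\beta q_t+\eta\varphi_t+M\eta_x)
\le(1-\eta/2)q_t+2\eta\varphi_t+2\epsilon\eta.\label{q}
\end{align}
We will use that $u\le\epsilon+u^2/\sqrt\eta$ for all $u\ge0$, which holds
since $\sqrt\eta\le\epsilon$. On $\{t<\tau\}$ we have
$r_t\le K\epsilon/\nu+d_t$ and $d_t\le R$, and we may assume
$L_1K\epsilon/\nu\le1$. The inequality $e^u-1\le u+u^2e^u$ therefore gives
\begin{equation}\label{phi}
\varphi_t\le(e^{L_1K\epsilon/\nu}-1)+e(e^{L_1d_t}-1)
\le C(\epsilon+d_t+\eta^{-1/4}d_t^2)\le C_1\Big(\epsilon+\frac{d_t^2}{\sqrt\eta}\Big).
\end{equation}
Define the $\cF_t$-measurable quantity
\[
U_t:=q_t+\frac{4C_1}{\nu}\,\frac{d_t^2}{\sqrt\eta}+\frac{\|b^t\|^2}{\sqrt\eta}.
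\]
Assumption~\ref{A5} gives
$\E_t\|b^{t+1}\|^2\le(1-\eta)\|b^t\|^2+\sigma^2\eta^2$. Combine this with
\eqref{dt} and \eqref{rho}--\eqref{phi}, and put $\nu':=\min\{1,\nu\}/2$. On
$\{t<\tau\}$ we get
\begin{equation}\label{drift}
\E_tU_{t+1}\le(1-\nu'\eta)U_t+C_2\epsilon\eta,\qquad
\rho_t\le C(\epsilon+U_t+U_{t+1}).
\end{equation}

\emph{Step 3: an exponential supermartingale.} Let $\bar U_t:=U_t/(1+U_t)$.
The first inequality in \eqref{drift} implies
$\E_t[1+U_{t+1}]\le(1+U_t)\exp(-\nu'\eta\bar U_t+C_2\epsilon\eta)$. Hence
\[
Y_t:=(1+U_t)\exp\Big(\sum_{i<t}(\nu'\eta\bar U_i-C_2\epsilon\eta)\Big),
\]
stopped at $\tau$, is a nonnegative supermartingale. Put
$Z:=\max\{1,Y_{\min\{T,\tau\}}\}$. For small $\epsilon_0$,
\[
\E Z\le2+U_0\le3+CD_0^2\sqrt T\le T.
\]
On $\{\tau\ge T\}$, the definition of $Y_T$ and $T\epsilon^2\eta=1$ give
$\nu'\eta\sum_{t<T}\bar U_t\le C_2/\epsilon+\log Z$. The second inequality in
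\eqref{drift} gives $\min\{\rho_t,1\}\le C(\epsilon+\bar U_t+\bar U_{t+1})$.
Since $\bar U_T\le1$, it follows that
\[
\epsilon\eta\sum_{t<T}\min\{\rho_t,1\}\le C(1+\epsilon\log Z).
\]
Also $M^2\eta_x^2T=M^2c_x^2\eta\le Mc_x$. The exponent in \eqref{gronwall} is
thus at most $c_xC_3(1+\epsilon\log Z)$, where $C_3$ does not depend on $c_x$.
With $c_x:=\min\{1,1/M,1/C_3\}$ we conclude that
$S_T\le(eH_0/c_x)\,\epsilon Z^\epsilon$.
\end{proof}

\subsection{Upper bounds for NSGDA-M in high probability}

For $p\ge2$ define
\[
\mathcal T_p(\epsilon,\delta):=\epsilon^{-4}
+\Big(\epsilon^{2p}\,\delta\,\log^p\frac1{\epsilon\delta}\Big)^{-1/(p-1)}.
\]
Note that $\mathcal T_p(\epsilon,\delta)\le2\epsilon^{-4}/\delta$ when
$\epsilon\le1/e$ and $\delta\le1$.

\begin{theorem}\label{thm:hp}
Let $\epsilon$ be sufficiently small and $e^{-1/\epsilon}\le\delta<1$. With
the tuning \eqref{tuning}, NSGDA-M satisfies
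$\Pp(S_T\le C\epsilon)\ge1-\delta$ in each of the following cases.
\begin{enumerate}
\item[(a)] $(\mathrm M_p)$ holds and
$T=\lceil\Lambda\mathcal T_p(\epsilon,\delta)\rceil$, where $\Lambda\ge1$ is a
suitable constant.
\item[(b)] $(\mathrm W_\theta)$ holds with $\theta\ge1/2$, and
$T=\lceil\epsilon^{-4}\rceil$.
\item[(c)] $(\mathrm M_2)$ holds, $\cY$ is compact, and
$T=\lceil\epsilon^{-4}\rceil\ge e^{8L_1\diam\cY}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Markov's inequality, $Z\le2T/\delta$ with probability at least
$1-\delta/2$. In all three cases
$(2T/\delta)^\epsilon\le(C\epsilon^{-4}\delta^{-2})^\epsilon\le C$. By
Lemma~\ref{lem:local}, it remains to show $\Pp(\tau<T)\le\delta/2$.

In case (a), $N(u)\ge u^p$, so \eqref{escape} gives
\begin{equation}\label{escapep}
\Pp(\tau<T)\le\frac{C}{T^{p-1}\epsilon^{2p}\log^pT}.
\end{equation}
Put $X:=1/(\epsilon\delta)$. Then $T\ge(X/\log^pX)^{1/(p-1)}$, so
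$\log T\ge c\log X$. The right side of \eqref{escapep} is therefore at most
$C\delta/\Lambda^{p-1}$, which is at most $\delta/2$ for large $\Lambda$. In
case (b), \eqref{escape} is at most
$CT\exp(-c\sqrt{\log T}/\epsilon)\le e^{-1/\epsilon}/2$ for small $\epsilon$.
In case (c), $R\ge\diam\cY$ and hence $\tau=\infty$.
\end{proof}

Replacing $\epsilon$ by $\epsilon/C$ gives the complexities announced in the
introduction. Case (b) contains the noise model of \cite[Theorem 3.5]{gao}.
Theorem~\ref{thm:hplow} will show that the power of $1/\delta$ in case (a) is
unavoidable. The logarithmic dependence on $1/\delta$ in \cite{gao} therefore
cannot be extended to bounded variance when $\cY=\R^{n_y}$.

\subsection{Upper bounds for NSGDA-M in expectation}

\begin{theorem}\label{thm:exp}
For all sufficiently large $T$, a tuning of the form \eqref{tuning} gives
$\E S_T\le C\mathcal R_T$, where
\begin{enumerate}
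\item[(a)] $\mathcal R_T=T^{-1/4}+(T^{p-1}\log^pT)^{-1/(2p+1)}$ under
$(\mathrm M_p)$ and Assumption~\ref{A6};
\item[(b)] $\mathcal R_T=1/\log T$ under $(\mathrm M_p)$;
\item[(c)] $\mathcal R_T=T^{-1/4}+(T\log T)^{-\theta/(1+2\theta)}$ under
$(\mathrm W_\theta)$;
\item[(d)] $\mathcal R_T=T^{-1/4}$ under $(\mathrm M_2)$, if $\cY$ is compact
and $T\ge e^{8L_1\diam\cY}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Jensen's inequality gives $\E Z^\epsilon\le T^\epsilon$. By
Lemma~\ref{lem:local},
\begin{equation}\label{master}
\E S_T\le C\epsilon T^\epsilon+\Gamma\,\Pp(\tau<T),
\end{equation}
where $\Gamma=Ce^{1/\epsilon}$ in general and $\Gamma=G_\Phi$ under
Assumption~\ref{A6}. Each choice of $\epsilon$ below has $T^\epsilon\le C$.

For (a), take $\epsilon=\mathcal R_T$. Then \eqref{escapep} is at most
$C\epsilon$.

For (b), take $\epsilon=2/\log T$, so that $\Gamma=C\sqrt T$. Since
$N(u)\ge u^2$, \eqref{escape} gives $\Pp(\tau<T)\le C\log^2T/T$. The product
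is at most $C\epsilon$.

For (c), take $\epsilon=\Lambda\mathcal R_T$, with the constant $\Lambda\ge1$
so large that $a(T\epsilon^2\log T/(32L_1))^\theta\ge2/\epsilon$. By
\eqref{escape}, the last term of \eqref{master} is at most
$CTe^{-1/\epsilon}$. This is at most $C\epsilon$, because $\epsilon$ decays
polynomially in $T$.

For (d), take $\epsilon=T^{-1/4}$ and use $\tau=\infty$.
\end{proof}

Under the hypotheses of the expectation bound in \cite{gao}, case (a) with
$p=2$ improves $T^{-1/7}$ to $(T\log^2T)^{-1/5}$. For compact $\cY$, case (d)
removes both the failure term and Assumption~\ref{A6}. The next corollary
shows that the slower rates in (a)--(c) are caused by the ascent step and are
not inherent in the problem class.

\begin{cor}\label{cor:clip}
Assume $(\mathrm M_2)$ and use \eqref{tuning} with $\epsilon=T^{-1/4}$.
Replace $G_y^t$ in Algorithm~\ref{alg} by its projection $\widehat G^t$ onto
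the centered ball of radius $1/\epsilon$. Then $\E S_T\le CT^{-1/4}$ for all
sufficiently large $T$.
\end{cor}
\begin{proof}
On $\{t<\tau\}$, Lemma~\ref{lem:global} gives
$\|\nabla_y\cL(x^t,y^t)\|\le B+L_yT^{1/8}/L_1\le1/(2\epsilon)$ for large $T$.
Therefore $\|\widehat G^t-\nabla_y\cL(x^t,y^t)\|\le\|\Delta_y^t\|$ and
\[
\|\widehat G^t-G_y^t\|\le\Big(\|\Delta_y^t\|-\frac1{2\epsilon}\Big)_+
\le\frac\epsilon2\|\Delta_y^t\|^2.
\]
So $\widehat G^t$ has conditional bias at most $\epsilon\sigma^2/2$. The
vector $\zeta_t:=\widehat G^t-\E_t\widehat G^t$ satisfies
$\E_t\|\zeta_t\|^2\le\sigma^2$ and $\|\zeta_t\|\le2/\epsilon$. Hence
\eqref{step} holds with $K=\kappa+\sigma^2/2$, and
$\E_tN(\|\zeta_t\|)\le(e\sigma)^2$ for the weight $\omega(u)=e^{\epsilon u}$.
Lemmas~\ref{lem:escape} and~\ref{lem:local} apply with $e\sigma$ in place of
$\sigma$. For large $T$ they give \eqref{master} with
$\Pp(\tau<T)\le CT\exp(-\log T/(32L_1\epsilon))\le e^{-2/\epsilon}$.
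\end{proof}

\section{Lower Bound Analysis}\label{sec4}

In this section $\cY=\R^{n_y}$ and $L_0\ge C_*\mu$ for an absolute constant
$C_*$. The other parameters are arbitrary. Every instance has
$(x^0,y^0)=(0,0)$ and $y^*(0)=0$, so that $B=D_0=0$ is admissible. As usual
for worst-case bounds, the instances may depend on the horizon and the tuning.

We make two simplifications. First, replacing $\cL$ by $A\cL(\cdot/s)$
multiplies $\mu$ and $L_0$ by $A/s^2$, and $L_1$ by $1/s$. It changes the
other parameters, the stepsizes and the argument of $\omega$ by constant
factors. We may therefore assume that $\mu=1/2$ and that $L_0$ and $L_1$
exceed a prescribed absolute constant. Second, suppose $\cL$ is $C^2$ and
\begin{equation}\label{hess}
\|\nabla\nabla_z\cL\|\le C_0(1+\|\nabla_z\cL\|),\qquad z\in\{x,y\}.
\end{equation}
By Gr\"onwall's inequality, $\nabla_z\cL$ changes by at most
$(1+\|\nabla_z\cL(\mathbf u)\|)(e^{C_0d}-1)$ within distance $d$ of
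$\mathbf u$. So Assumption~\ref{A3} holds whenever $L_0,L_1\ge2C_0$, and it
suffices to check \eqref{hess} with an absolute $C_0$.

The first two lemmas apply to a wider class of algorithms. A
\emph{plain-ascent method} has a batch size $k$ and a stepsize $\eta_y$. In
iteration $t$ it averages $k$ independent oracle answers at $(x^t,y^t)$ to
obtain $\bar G_x^t$ and $\bar G_y^t$, and sets
$y^{t+1}=y^t+\eta_y\bar G_y^t$. It chooses $x^{t+1}$ by any
\emph{zero-respecting} rule. This means that $x_i^{t+1}=0$ unless the $i$th
coordinate of one of $\bar G_x^0,\dots,\bar G_x^t$ is nonzero. Examples are
NSGDA-M, where $k=1$, and mini-batch SGDA, also with clipped or adaptive
primal steps. For such a method put
\[
\ell:=\frac{k}{\min\{\eta_y,1\}}\ge1,\qquad J:=6\ell\log(e\ell),\qquad
\pi:=\min\Big\{1,\frac{\sigma^2}{N(J)}\Big\}.
\]
By \emph{jump noise} in a coordinate $v$ of $y$, we mean that the oracle adds
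to $\partial_v\cL$ an independent variable, equal to $J$ or $-J$ with
probability $\pi/2$ each and to $0$ otherwise. The other dual coordinates are
exact. This noise satisfies Assumption~\ref{A5}.

\begin{lem}[Divergence after one jump]\label{lem:blow}
Suppose that $\partial_v\cL=0$ where $v=0$, and that
$|\partial_v\cL|\ge\frac12\sinh|v|$ where $|v|\ge1$. Run a plain-ascent method
with jump noise in $v$, and let $s$ be the first iteration in which the
averaged jump noise is nonzero. Then $v^t=0$ for $t\le s$, and
$|v^{s+1+j}|\ge6\cdot2^j$ for all $j\ge0$. Moreover,
\[
\Pp(s<t_0)\ge\tfrac14\min\{1,\pi kt_0\}\quad\text{for every real }t_0>0.
\]
\end{lem}
\begin{proof}
The coordinate $v$ does not move before iteration $s$. The averaged noise is a
multiple of $J/k$ in $[-J,J]$, so
$|v^{s+1}|\ge\eta_yJ/k\ge J/\ell=6\log(e\ell)$. Suppose
$u:=|v^t|\ge6\log(e\ell)$. Then $J\le\ell u$ and, since $u\ge6$,
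$\sinh u\ge8ue^{u/6-1}\ge8\ell u$. As $\eta_y\ell\ge1$,
\[
|v^{t+1}|\ge\eta_y(4\ell u-\ell u)-u\ge2u,
\]
and the growth claim follows by induction.

The first $\lceil t_0\rceil$ batches contain a jump with probability at least
$1-e^{-\pi kt_0}\ge\frac12\min\{1,\pi kt_0\}$. Given the positions of the
jumps, their signs are independent and uniform. So the first batch that
contains a jump has a nonzero sum with conditional probability at least $1/2$.
\end{proof}

Fix a smooth nondecreasing function $\phi$ with $\phi=0$ on $(-\infty,1/4]$
and $\phi=1$ on $[1/2,\infty)$. Let $h(u):=\int_0^u\phi$, so that
$h(u)\ge(u-1/2)_+$. In the next instance, each primal coordinate becomes
visible only after the preceding dual coordinate has had time to move. An
additional dual coordinate $v$ hides the rest of the chain once it diverges.

\begin{lem}[A chain paced by the ascent step]\label{lem:chain}
There is a constant $c_1>0$ with the following property. For every
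plain-ascent method and every integer $n\ge2$, there is an instance satisfying
Assumptions~\ref{A1}--\ref{A6} on which the event
$\mathcal A:=\{\min_{t\le T}\|\nabla\Phi(x^t)\|\ge c_1/\sqrt n\}$ satisfies
\begin{enumerate}
\item[(i)] $\Pp(\mathcal A)\ge1-kT/n^2$;
\item[(ii)] $\Pp(\mathcal A)=1$ if $kT\le n\ell/8$;
\item[(iii)] $\Pp(\mathcal A)\ge\frac14\min\{1,\pi n\ell/8\}$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{The function.} Fix a smooth bounded $\chi$ with $\chi(u)=u$ on $[-2,2]$,
$|\chi'|\le1$ and $|\chi''|\le1/4$. Let $\psi(v):=1-\phi(v^2)$, and define
$\lambda>0$ by $n\lambda^2=\min\{1,\Delta_\Phi,G_\Phi^2,\sigma^2\}$. The
primal variable is $x\in\R^n$, and the dual variable is $(y_1,\dots,y_n,v)$.
Write $\bar x_i=x_i/\lambda$, $\bar y_i=y_i/\lambda$ and $\bar y_0=1$. For a
small absolute constant $\gamma>0$, set
\begin{align*}
A_1&:=\sum_{i=1}^n\Big[\gamma h(-\bar x_i)+\chi(\bar y_i)\tanh\bar x_i
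-\tfrac12\tanh^2\bar x_i-\tfrac12\bar y_i^2\Big],\\
A_2&:=\sum_{i=1}^n\phi(\bar y_{i-1})(1+\tanh\bar x_i),\qquad
\cL:=\lambda^2A_1-\gamma\lambda^2\psi(v)A_2-\cosh v.
\end{align*}

\emph{Smoothness and concavity.} In the barred variables, $A_1$ and $A_2$ have
Hessians with bounded entries and at most three nonzero entries per row. Also
$|A_2|\le2n$ and $\|\nabla A_2\|=\mathcal O(\sqrt n)$. Since $n\lambda^2\le1$,
the Hessians of $\lambda^2A_1$ and $\lambda^2\psi A_2$ in the original
variables are bounded by absolute constants. Choose $\gamma$ so that the
Hessian of $\gamma\lambda^2\psi A_2$ has norm at most $1/4$ and
$2\gamma\sup\phi'\le1/4$. The dual Hessian of $\lambda^2A_1-\cosh v$ is at
most $-\frac34I$, so $\cL$ is $\frac12$-strongly concave. The only unbounded
part of $\nabla^2\cL$ is $-\cosh v$, and $\partial_v\cL=-\sinh v$ for
$|v|\ge1$. This proves \eqref{hess}. As $\cL$ is even in $v$, the hypotheses
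of Lemma~\ref{lem:blow} hold, and the maximizer has $v=0$.

\emph{The primal function.} We have
\begin{equation}\label{dy}
\partial_{y_i}\cL=\lambda\big[\chi'(\bar y_i)\tanh\bar x_i-\bar y_i
-\gamma\psi(v)\phi'(\bar y_i)(1+\tanh\bar x_{i+1})\big],
\end{equation}
where the last term is absent for $i=n$. At the maximizer this gives
$|\bar y_i^*|\le5/4$. Hence $\chi'(\bar y_i^*)=1$ and
$\tanh\bar x_i-\frac14\le\bar y_i^*\le\tanh\bar x_i$. Moreover,
\[
\partial_i\Phi(x)=-\lambda\Big[\gamma\phi(-\bar x_i)
+\big(\tanh\bar x_i-\bar y_i^*+\gamma\phi(\bar y_{i-1}^*)\big)\sech^2\bar x_i\Big].
\]
Thus $|\partial_i\Phi|\le\lambda$ and
$\|\nabla\Phi\|\le\lambda\sqrt n\le G_\Phi$ everywhere. By \eqref{dy},
$y^*(0)=0$, so $\Phi(0)=-\gamma\lambda^2-1$. Also
$\Phi(x)\ge\cL(x,0)\ge-\lambda^2(n/2+2\gamma)-1$. The initial gap is therefore
at most $n\lambda^2\le\Delta_\Phi$.

Suppose $x_n=0$, and let $i$ be the first index with $\bar x_i<1$. Since
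$\tanh1-\frac14>\frac12$, we have $\phi(\bar y_{i-1}^*)=1$. Hence
\[
-\partial_i\Phi(x)\ge\gamma\lambda\big(\phi(-\bar x_i)+\sech^2\bar x_i\big)
\ge\tfrac25\gamma\lambda=:c_1/\sqrt n.
\]
Here we used $\phi(-\bar x_i)=1$ for $\bar x_i\le-1/2$, and $\sech^21>2/5$.

\emph{The oracle.} Use jump noise in $v$. Let $j$ be one more than the largest
index $i$ with $(x_i,y_i)\ne(0,0)$, and let $j=1$ if there is none. If
$j\le n$, the oracle multiplies $\partial_{x_j}\cL$ by $n$ times an
independent Bernoulli$(1/n)$ variable. The other primal coordinates are exact.
Whenever $x_i=y_i=0$,
\begin{equation}\label{dx}
\partial_{x_i}\cL=-\gamma\lambda\psi(v)\phi(\bar y_{i-1}),\qquad\partial_{y_i}\cL=0.
\end{equation}
So the primal oracle is unbiased, with variance at most
$n\lambda^2\le\sigma^2$.

\emph{Progress along the chain.} Let $s_i\le\infty$ be the first iteration in
which the $i$th coordinate of $\bar G_x$ is nonzero. Then $x_i^t=0$ for
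$t\le s_i$, and \eqref{dx} gives $y_i^t=0$ for $t\le s_i$. In particular,
$\{s_n\ge T\}\subseteq\mathcal A$. If $s_i<\infty$, then \eqref{dx} forces
$|v^{s_i}|<1$. For $i\ge2$ it also forces $y_{i-1}^{s_i}>\lambda/4$, and hence
$s_{i-1}<s_i$.

It follows that $j=i$ in iteration $s_i$, so some Bernoulli variable of that
iteration equals $1$. The event $\{s_n<T\}$ thus needs at least $n$ successes
in $kT$ trials. Markov's inequality gives (i).

If $\eta_y\le1$, then \eqref{dy} gives
$y_i^{t+1}\le(1-\eta_y)y_i^t+\eta_y\lambda\le(y_i^t)_++\eta_y\lambda$.
Reaching the level $\lambda/4$ then takes at least $1/(4\eta_y)$ iterations. So
for every $\eta_y$ we have $s_i\ge s_{i-1}+1/(4\min\{\eta_y,1\})$, and
\[
s_n\ge\frac{(n-1)\ell}{4k}\ge\frac{n\ell}{8k}.
\]
This gives (ii). Finally, let $s$ be as in Lemma~\ref{lem:blow}. If
$s<n\ell/(8k)$, then $s_n>s$, while $|v^t|\ge6$ for all $t>s$. Hence
$s_n=\infty$, and Lemma~\ref{lem:blow} gives (iii).
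\end{proof}

The chain only stalls the method. The next instance makes NSGDA-M leave a
global minimizer and climb at full speed for the rest of the run. Let
\[
F_1(q):=\sqrt{1+q^2},\qquad F_2(q):=e^q-q.
\]

\begin{lem}[Uphill motion after escape]\label{lem:run}
Consider NSGDA-M with $\eta_x\le1$ and $T\ge6$. For each $F\in\{F_1,F_2\}$,
there is an instance on $\R\times\R$ satisfying
Assumptions~\ref{A1}--\ref{A5} on which
\[
\E S_T\ge c\,F'(T\eta_x/4)\,\min\{1,T/N(J)\}.
\]
For $F=F_1$, the instance also satisfies Assumption~\ref{A6}.
\end{lem}
\begin{proof}
Use exact primal gradients and jump noise in $v$ for the function
\[
\cL(x,v):=\gamma F(q(x,v))-\cosh v,\qquad
q(x,v):=x-h\big(\sqrt{1+v^2}-1-x\big),
\]
where $0<\gamma\le1$. For both choices of $F$, the derivative $F'(q)$ has the
sign of $q$, and
\[
0\le F''\le1+|F'|,\qquad|F'(q)|+F''(q)\le2e^{q_+}.
\]
The first and second derivatives of $q$ are bounded, and
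$1\le\partial_xq\le2$. Since $\partial_x\cL=\gamma F'(q)\partial_xq$, the
bound \eqref{hess} holds for the primal block.

The derivatives of $F(q)$ that involve $v$ vanish unless
$x\le\sqrt{1+v^2}-1$, and in that case $q\le x\le|v|$. So
$|\partial_v^2F(q)|+|\partial_x\partial_vF(q)|$ is at most an absolute
constant times $\cosh v$. For small $\gamma$ we obtain
\[
\tfrac12\cosh v\le-\partial_v^2\cL\le\tfrac32\cosh v,\qquad
|\partial_x\partial_v\cL|\le\tfrac12\cosh v.
\]
As $\cL$ is even in $v$, the maximizer is $v=0$ and
$|\partial_v\cL|\ge\frac12\sinh|v|$. This verifies strong concavity, the bound
\eqref{hess} for the dual block, and the hypotheses of Lemma~\ref{lem:blow}.
The primal function $\Phi(x)=\gamma F(x-h(-x))-1$ is minimized at $0$, and
$\Phi'(x)=\gamma F'(x)$ for $x\ge0$. For $F=F_1$ we also take
$\gamma\le G_\Phi/2$, so that $|\Phi'|\le G_\Phi$ everywhere.

Let $s$ be as in Lemma~\ref{lem:blow}. Since $\partial_x\cL(0,0)=0$, we have
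$m^{s+1}=0$ and $x^{s+1}=0$. We claim that $x^{s+1+j}=j\eta_x$ and
$m^{s+1+j}\le0$ for all $j\ge0$. Suppose this holds for $j$. At time
$t=s+1+j$,
\[
q(x^t,v^t)\le2x^t+\tfrac32-|v^t|\le2j+\tfrac32-6\cdot2^j<0.
\]
So $G_x^t<0$, hence $m^{t+1}<0$ and $x^{t+1}=x^t+\eta_x$. This proves the
claim.

On $\{s<T/4\}$ we therefore have $x^t\ge T\eta_x/4$ for all $t\ge T/2+1$. At
least $T/4$ indices $t<T$ qualify, so $S_T\ge\frac\gamma4F'(T\eta_x/4)$. By
Lemma~\ref{lem:blow}, this event has probability at least
$\frac14\min\{1,\pi T/4\}\ge c\min\{1,T/N(J)\}$.
\end{proof}

\subsection{Lower bound for plain-ascent methods in high probability}

\begin{theorem}\label{thm:hplow}
Let $\epsilon$ be sufficiently small and $0<\delta\le1/5$. Suppose that a
plain-ascent method achieves $\min_{t\le T}\|\nabla\Phi(x^t)\|\le\epsilon$
with probability at least $1-\delta$ on every instance that satisfies
Assumptions~\ref{A1}--\ref{A6} and $(\mathrm M_p)$. Then its number of samples
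$Q:=kT$ satisfies $Q\ge c\,\mathcal T_p(\epsilon,\delta)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:chain} with $n=\lfloor c_1^2/(4\epsilon^2)\rfloor$, which
is at least $24$ for small $\epsilon$. Then $c_1/\sqrt n>\epsilon$, so
$\Pp(\mathcal A)\le\delta$. Part (i) gives $Q\ge n^2/2\ge c\epsilon^{-4}$.
Part (ii) gives $\ell<8Q/n$, so $\ell\le CQ\epsilon^2$ and $e\ell\le Q$.
Part (iii) gives $\pi n\ell\le32\delta$. Hence $\pi<1$ and
$N(J)\ge\sigma^2n\ell/(32\delta)$. Since $N(J)\le CJ^p$, we obtain
\[
\ell^{p-1}\log^p(e\ell)\ge\frac{c}{\epsilon^2\delta},
\qquad\text{and so}\qquad
Q^{p-1}\log^pQ\ge\frac{c}{\epsilon^{2p}\delta}.
\]
If $Q\ge(\epsilon\delta)^{-4}$, then $Q\ge\mathcal T_p(\epsilon,\delta)/2$.
Otherwise $\log Q\le4\log(1/(\epsilon\delta))$, and the last display bounds
$Q$ below by a constant times the second term of
$\mathcal T_p(\epsilon,\delta)$.
\end{proof}

Together with Theorem~\ref{thm:hp}(a), this shows that NSGDA-M is optimal
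among plain-ascent methods for $e^{-1/\epsilon}\le\delta\le1/5$. Neither a
larger batch nor a different zero-respecting primal update improves the order.

\subsection{Lower bounds for NSGDA-M in expectation}

\begin{theorem}\label{thm:explow}
Consider case (a), (b) or (c) of Theorem~\ref{thm:exp}, with its rate
$\mathcal R_T$. For every $T\ge6$ and all $\eta_x,\eta_y>0$ and
$\beta\in[0,1)$, the supremum of $\E S_T$ over the instances of that case is
at least $c\mathcal R_T$.
\end{theorem}
\begin{proof}
Let $\epsilon>0$ be an upper bound on $\E S_T$ over these instances. We may
assume that $\epsilon$ is below a small constant, since $\mathcal R_T$ is
bounded. In cases (b) and (c), use the preceding lemmas with $G_\Phi:=1$.

\emph{The primal stepsize.} For $d>0$ and
$\gamma=\min\{1,\Delta_\Phi,G_\Phi\}$, the noiseless instance
\[
\cL(x,y)=\frac{\gamma}{1+d}\sqrt{1+(x-d)^2}-\frac{y^2}{2}
\]
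satisfies all six assumptions. It has $|\Phi'(x)|\ge\gamma/(\sqrt5(1+d))$
whenever $|x-d|\ge1/2$. The iterates lie in $\eta_x\mathbb Z$ and satisfy
$|x^t|\le T\eta_x$. If $\eta_x>1$, the choice $d=1/2$ gives $\epsilon\ge c$,
which we have excluded. The choice $d=T\eta_x+1$ gives
$\epsilon\ge c/(2+T\eta_x)$. Therefore
\[
\eta_x\le1,\qquad T\eta_x\ge c/\epsilon.
\]

\emph{The dual stepsize.} Apply Lemma~\ref{lem:chain} with $k=1$ and
$n=\lfloor c_1^2/(4\epsilon^2)\rfloor$. Markov's inequality gives
$\Pp(\mathcal A)\le\epsilon\sqrt n/c_1\le1/2$. Parts (i) and (ii) then give
$T\ge n^2/2$ and $\ell<8T/n$. Therefore
\begin{equation}\label{Jbound}
\epsilon\ge cT^{-1/4},\qquad J\le CT\epsilon^2\log T.
\end{equation}

\emph{The cost of escape.} Lemma~\ref{lem:run} now gives
$\epsilon\ge cF'(c/\epsilon)\min\{1,T/N(J)\}$. For small $\epsilon$ we have
$F'(c/\epsilon)\ge1/2$, so the minimum cannot equal $1$. Hence
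\begin{equation}\label{key}
N(J)\ge\frac{cT}{\epsilon}\,F'(c/\epsilon).
\end{equation}

In case (a), take $F=F_1$ and use $N(J)\le CJ^p$. Then \eqref{Jbound} and
\eqref{key} give $(T\epsilon^2\log T)^p\ge cT/\epsilon$, that is,
$\epsilon\ge c(T^{p-1}\log^pT)^{-1/(2p+1)}$.

In cases (b) and (c), take $F=F_2$, so that \eqref{key} gives
$\log N(J)\ge c/\epsilon$. In case (b), $\log N(J)\le C\log T$, and so
$\epsilon\ge c/\log T$. In case (c),
$\log N(J)\le CJ^\theta\le C(T\epsilon^2\log T)^\theta$, and so
$\epsilon\ge c(T\log T)^{-\theta/(1+2\theta)}$.

Combining each bound with the first inequality in \eqref{Jbound} gives
$\epsilon\ge c\mathcal R_T$.
\end{proof}

Theorems~\ref{thm:exp} and~\ref{thm:explow} establish Table~\ref{table}. The
two thresholds follow because $(p-1)/(2p+1)\ge1/4$ exactly when $p\ge5/2$, and
$\theta/(1+2\theta)\ge1/4$ exactly when $\theta\ge1/2$. In particular, for
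unconstrained problems the gradient bound assumed in \cite{gao} cannot simply
be dropped. Without it, no tuning gives NSGDA-M a polynomial worst-case rate
in expectation under a moment bound of any fixed order.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C.~Duchi, D.~J.~Foster,
N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic
optimization. \emph{Math. Program.}, 199:165--214, 2023.
\bibitem{carmon} Y.~Carmon, J.~C.~Duchi, O.~Hinder and A.~Sidford. Lower
bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120,
2020.
\bibitem{cutkosky} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD.
\emph{ICML}, 2020.
\bibitem{gao} Y.~Gao and Y.~Liu. An efficient stochastic first-order algorithm
for nonconvex--strongly concave minimax optimization beyond Lipschitz
smoothness. arXiv:2603.04940, 2026.
\bibitem{ha} J.~Ha. Stochastic gradient descent ascent is suboptimal for
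nonconvex-P{\L} min-max games. arXiv:2610.07814, 2026.
\bibitem{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by
drift analysis with applications. \emph{Adv. Appl. Probab.}, 14:502--525,
1982.
\bibitem{huebler} F.~H\"ubler, I.~Fatkhullin and N.~He. From gradient clipping
to normalization for heavy tailed SGD. arXiv:2410.13849, 2024.
\bibitem{hjk} M.~Hutzenthaler, A.~Jentzen and P.~E.~Kloeden. Strong and weak
divergence in finite time of Euler's method for stochastic differential
equations with non-globally Lipschitz continuous coefficients.
\emph{Proc. R. Soc. A}, 467:1563--1576, 2011.
\bibitem{km} I.~Kontoyiannis and S.~P.~Meyn. Large deviations asymptotics and
the spectral theory of multiplicatively regular Markov processes.
\emph{Electron. J. Probab.}, 10:61--123, 2005.
\bibitem{laguel} Y.~Laguel, Y.~Syed, N.~S.~Aybat and M.~G\"urb\"uzbalaban.
High-probability complexity guarantees for nonconvex minimax problems.
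arXiv:2405.14130, 2024.
\bibitem{li23} H.~Li, J.~Qian, Y.~Tian, A.~Rakhlin and A.~Jadbabaie. Convex
and non-convex optimization under generalized smoothness. \emph{NeurIPS},
2023.
\bibitem{li21} H.~Li, Y.~Tian, J.~Zhang and A.~Jadbabaie. Complexity lower
bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS},
2021.
\bibitem{lin} T.~Lin, C.~Jin and M.~I.~Jordan. On gradient descent ascent for
nonconvex-concave minimax problems. \emph{ICML}, 2020.
\bibitem{sadiev} A.~Sadiev, M.~Danilova, E.~Gorbunov, S.~Horv\'ath, G.~Gidel,
P.~Dvurechensky, A.~Gasnikov and P.~Richt\'arik. High-probability bounds for
stochastic optimization and variational inequalities: the case of unbounded
variance. \emph{ICML}, 2023.
\bibitem{xian} W.~Xian, Z.~Chen and H.~Huang. Delving into the convergence of
generalized smooth minimax optimization. \emph{ICML}, 2024.
\bibitem{zhang20} J.~Zhang, T.~He, S.~Sra and A.~Jadbabaie. Why gradient
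clipping accelerates training: a theoretical justification for adaptivity.
\emph{ICLR}, 2020.
\bibitem{zhang26} S.~Zhang, Q.~Wu and J.~Yang. Tight lower bounds for
stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206,
2026.
\bibitem{zhang21} S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash and N.~He. The
complexity of nonconvex-strongly-concave minimax optimization. \emph{UAI},
2021.
\bibitem{zhu} T.~Zhu, Y.~Xu and X.~Ji. The role of gradient modification in
heavy-tailed nonconvex stochastic min-max optimization. arXiv:2609.06064,
2026.
\end{thebibliography}
\end{document}
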